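\documentclass[sigconf,nonacm]{acmart}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newenvironment{pfs}{\begin{proof}[Proof sketch]}{\end{proof}}
\DeclareMathOperator{\round}{round}
\DeclareMathOperator{\parity}{par}

\begin{document}

\title[A Short Proof of Universality for Simple Genetic Operators]{A Short Proof that Simple Genetic Operators are Universal Approximators\\(by Quantiles and Partial Fractions)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the universality theorem of Meyerson, Qiu, and Miikkulainen.
The theorem says that when genotypes are programs or neural networks, one uniform crossover or one single-point mutation can approximate any distribution of child phenotypes, whatever the phenotypes of the parents.
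The proof has two ingredients.
A single quantile estimate does the probabilistic work for every encoding and operator, and also gives the parents their required phenotypes.
A partial fraction expansion then lets one fixed layer of sigmoid units select the phenotype exactly, replacing the two layers of approximate gates used before.
All of the original bounds on genome size are recovered, with the error now controlled in total variation.
\end{abstract}

\keywords{genetic algorithms, universal approximation, expressive encodings}

\maketitle

\section{Introduction}

An evolutionary algorithm can only find solutions that its operators have a real chance of generating.
It is therefore natural to ask which distributions of offspring the most basic operators can produce.
Meyerson, Qiu, and Miikkulainen \cite{mqm} showed that with a suitable encoding they can approximate all of them.
They called such encodings \emph{expressive}, and showed that genetic programming (GP) and neural networks (NNs) are expressive for both crossover and mutation.

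Their argument divides up probability separately for crossover, for GP mutation, and for NN mutation.
Its most involved part is a network in which threshold units drive mutually exclusive switches, with three constants made large enough that the sigmoids nearly behave as logic gates.

This paper proves the same results from two short lemmas.
The savings come from three observations:
\begin{itemize}
\item Lower bounds suffice. If every target gets almost its share of probability, the remaining children need no analysis.
\item The parents are two more targets. They have probability zero, and are placed first and last in the list.
\item No gates are needed. A layer of sigmoids can reproduce the sign of a polynomial exactly, and the roots of the polynomial can be put wherever a bit should change.
\end{itemize}
The resulting proof relies on no outside theorem.

\section{Conceptual Framework}

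This section fixes the model, which is that of \cite{mqm}.

\subsection{Encodings}

An encoding $E:X\to Y$ maps genotypes to phenotypes.
Except in Theorem~\ref{thm:direct}, $Y=\{0,1\}^n$.

\subsubsection{Neural Networks}
The genotype lists the weights and biases of a feed-forward network $h$, whose hidden units have activation $\sigma(z)=1/(1+e^{-z})$.
The network receives the constant input $1$, and $E(h)=\round(\sigma(h(1)))$, coordinate by coordinate.
Biases that are not mentioned are zero.
In the \emph{direct} encoding of NNs, the phenotype is instead the real function that $h$ computes.

\subsubsection{Genetic Programming}
The genotype is a program, and the phenotype is the vector it returns.
Only part of the language of \cite{mqm} is needed: binary vectors, `if', `return', the parity function `par', and `$<$', which compares vectors as binary integers.

\subsection{Genetic Operators}

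Operators treat a genotype as a string, whose length is its \emph{size}.
Each bit, other program symbol, weight, or bias takes one location.

\subsubsection{Uniform Crossover}
Two parents have the same structure.
At each location, an independent fair coin decides which of them the child copies.

\subsubsection{Single-point Mutation}
One mutable location of a single parent is chosen uniformly.
A bit is flipped, and a weight receives additive Gaussian noise.
All bits and weights are mutable.
The proofs hold whether or not the other locations are.

\section{Expressive Encodings}

The property to be proved is the following.

\begin{defn}[Expressive Encoding \cite{mqm}]
An encoding is \emph{expressive} for an operator if, given any phenotypes for the parents, any distribution $\mu$ on $Y$, and any $\epsilon>0$, there are parent genotypes with those phenotypes whose child has a phenotype distribution $\nu$ with $|\nu(y)-\mu(y)|<\epsilon$ for all $y\in Y$.
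The size of these genotypes is the \emph{complexity}.
\end{defn}

The proof below gives the stronger, total variation guarantee
\begin{equation}\label{eq:tv}
|\nu(A)-\mu(A)|<\epsilon\quad\text{for all }A\subseteq Y.
\end{equation}

Expressivity has since been extended to operators based on language models \cite{lmx}, but the original argument appears to be the only earlier proof of the theorems below.
Several of its devices are kept here: the two program templates, the one-unit bottleneck fed by powers of two, and the use of a long stretch of genome to attract mutations.
The two tools that replace the rest are also known.
Sampling by quantiles is the classical inversion method \cite{devroye}, which has been applied to generative ReLU networks as well \cite{yang}.
The correspondence between sigmoid layers and rational functions was developed by Williamson and Helmke \cite{wh}; see also \cite{ht}.
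The contribution of this paper is the proof assembled from them.

\section{Expressivity from Quantiles and Partial Fractions}
\label{sec:main}

This section first shows the network mechanism in a small example, and then turns to the general result.

\subsection{Special Case: A Jump without a Switch}

A \emph{miracle jump} \cite{mqm} takes two all-zeros parents to an all-ones child with constant probability.
Let a unit output $s=\sigma((w_1+w_2)/2)$, where $(w_1,w_2)$ is $(1,1)$ in one parent and $(2,3)$ in the other.
Under crossover, $u=e^s$ takes four equally likely values, about $2.08$, $2.26$, $2.41$, and $2.52$.
The outer two belong to the parents.
The function
\[
\frac{-(5u-11)(2u-5)}{(u+1)(u+2)(u+3)}=-\frac{56}{u+1}+\frac{189}{u+2}-\frac{143}{u+3}
\]
is negative at the outer values and positive at the inner ones.
Since $k/(u+k)=\sigma(\ln k-s)$, it is a weighted sum of three sigmoid units.
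Feeding it to all $n$ outputs gives a miracle jump with probability $1/2$.

\subsection{General Case: Universal Approximation}

The six theorems below are numbered as in \cite{mqm}.
The first four make up its main result, and the last two are extensions.
Each statement is followed by a sketch, and Appendix~\ref{app} has the complete proofs.

Let $\mu$ have support $y_1,\dots,y_m$, with probabilities $p_1,\dots,p_m$.
Write $y_0$ and $y_{m+1}$ for the required phenotypes of Parents 1 and 2, and put $p_0=p_{m+1}=0$.
These two phenotypes may repeat others in the list; for mutation, take $y_{m+1}=y_0$.
Assume $\epsilon<1$, and set
\[
\delta=\frac{\epsilon}{3},\qquad \eta=\frac{\delta}{2m+4},\qquad \ell=\Big\lfloor\log_2\frac1\eta\Big\rfloor+1 .
\]
Since $m\le 2^n$, it follows that $\ell=O(n+\log\frac1\epsilon)$.

Each construction attaches a real number to the child, called its \emph{reading}.
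Call a real random variable \emph{spread} if it takes each value with probability less than $\eta$.
For example, a uniform choice among $2^\ell$ values is spread.

\begin{lem}\label{lem:cut}
Let $R$ be spread.
There are thresholds $t_0<\dots<t_m$, which are integers if $R$ is integer-valued, that cut the line into open intervals $I_0,\dots,I_{m+1}$ (from left to right) with two properties.
\begin{enumerate}
\item[(a)] $\Pr[R\in I_i]>(1-\delta)p_i$ for $0\le i\le m+1$. In particular, any lower bound on $R$ lies in $I_0$, and any upper bound lies in $I_{m+1}$.
\item[(b)] Suppose that, conditional on an event of probability at least $1-\delta$, a child's reading is distributed as $R$, and its phenotype is $y_i$ whenever its reading is in $I_i$. Then \eqref{eq:tv} holds.
\end{enumerate}
\end{lem}
\begin{pfs}
Share a probability of $\delta$ equally among the $m+2$ indices, share the rest according to $\mu$, and cut at the corresponding quantiles of $R$.
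\end{pfs}

Part (a) takes care of the parents, and part (b) of the child.
For each encoding and operator, it only remains to name a spread reading and make the phenotype follow it.

\begin{figure}[t]
\centering
\small
\begin{tabular}{c@{\qquad}c}
\fbox{\begin{tabular}{l}
if $\mathbf a<t_0$: return $y_0$\\
\quad$\vdots$\\
if $\mathbf a<t_m$: return $y_m$\\
return $y_{m+1}$
\end{tabular}}
&
\fbox{\begin{tabular}{l}
if $\parity(\mathbf a_0)$: return $y_0$\\
\quad$\vdots$\\
if $\parity(\mathbf a_{m+1})$: return $y_{m+1}$\\
return $y_0$
\end{tabular}}\\[2pt]
(a)&(b)
\end{tabular}
\caption{\emph{GP Templates,} adapted from \cite{mqm}.
Each bold vector is assigned once, at the start of the program.
(a) For crossover, $\mathbf a$ is all zeros in Parent 1 and all ones in Parent 2.
(b) For mutation, every $\mathbf a_i$ is all zeros.}
\label{fig:gp}
\end{figure}

\begin{thm}\label{thm:gpc}
Under uniform crossover, the GP encoding is expressive with complexity $O(mn+m\log\frac1\epsilon)$.
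\end{thm}
\begin{pfs}
In Figure~\ref{fig:gp}(a), the reading is the integer $\mathbf a$.
\end{pfs}

\begin{thm}\label{thm:gpm}
Under single-point mutation, the GP encoding is expressive with complexity $O(mn/\epsilon)$.
\end{thm}
\begin{pfs}
In Figure~\ref{fig:gp}(b), the reading is the position of the flipped bit in the string $\mathbf a_0\cdots\mathbf a_{m+1}$.
\end{pfs}

A network has no `if', but a single hidden layer does the same job.

\begin{lem}\label{lem:decode}
Let $r-1$ points cut the line into $r$ open intervals, each labeled with a vector in $\{0,1\}^n$.
There are $\mathbf c_1,\dots,\mathbf c_r\in\mathbb R^n$ such that, for every $s$ in any of the intervals, the label of that interval equals
\[
\round\Big(\sigma\Big(\sum_{k=1}^r\mathbf c_k\,\sigma(\ln k-s)\Big)\Big).
\]
\end{lem}
\begin{pfs}
For each bit, take a polynomial in $u=e^s$ with the right signs, divide by $(u+1)\cdots(u+r)$, and expand in partial fractions.
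\end{pfs}

One network now serves both operators.
Put $r=2m+3$, and use these fully connected layers:
\begin{enumerate}
\item $L$ units with input weight $0$, each of which outputs $1/2$;
\item a bottleneck unit with weights $w_1,\dots,w_L$, which outputs $s=\sigma(\frac12\sum_j w_j)$;
\item the $r$ units $\sigma(\ln k-s)$, for $k=1,\dots,r$;
\item $n$ output units, with weights $\mathbf c_1,\dots,\mathbf c_r$.
\end{enumerate}
Its size is $O(L+mn)$.
Parent 1 has every $w_j=1$.
Let $s_0$ be the bottleneck output of Parent 1, and define the reading as $|s-s_0|$.

Given any spread distribution for this reading, take the thresholds of Lemma~\ref{lem:cut}.
Since $0$ is a lower bound, $t_0>0$.
The points $s_0\pm t_i$ therefore cut the line into $r$ intervals, and on each of them $|s-s_0|$ stays in a single $I_i$.
Label that interval $y_i$, and take the output weights from Lemma~\ref{lem:decode}.
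Then, as long as layers 3 and 4 are unchanged,
\begin{equation}\label{eq:net}
\text{the phenotype is }y_i\text{ whenever }|s-s_0|\in I_i .
\end{equation}
In particular, Parent 1 has phenotype $y_0$.

\begin{thm}\label{thm:nnc}
Under uniform crossover, the sigmoid NN encoding is expressive with complexity $O(mn+\log\frac1\epsilon)$.
\end{thm}
\begin{pfs}
Give Parent 2 the weights $w_j=1+2^{j-1}$. The reading is then uniform on $2^L$ values.
\end{pfs}

\begin{thm}\label{thm:nnm}
Under single-point mutation, the sigmoid NN encoding is expressive with complexity $O(mn/\epsilon)$.
\end{thm}
\begin{pfs}
After a mutation in layer 1 or 2, each value of the reading has probability zero.
\end{pfs}

The two extensions reuse the crossover constructions.

\begin{defn}[$E_\Omega$ \cite{mqm}]
Let $\Omega$ be a universal function approximator.
A genotype of $E_\Omega$ consists of a vector $\mathbf a\in\{0,1\}^L$ and a map $\omega:\{0,1\}^L\to Y$ in $\Omega$.
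Its phenotype is $\omega(\mathbf a)$.
\end{defn}

As the domain and range are finite, universality here means that $\Omega$ realizes every such map.

\begin{thm}\label{thm:ufa}
Under uniform crossover, $E_\Omega$ is expressive.
\end{thm}
\begin{pfs}
Let $\omega$ be the map computed by Figure~\ref{fig:gp}(a).
\end{pfs}

For directly encoded NNs, the phenotypes $y_i$ are real functions computed by sigmoid networks with linear outputs.
The proof in \cite{mqm} obtains them from the universal approximation theorem, and so matches them up to an arbitrary tolerance on a compact set of inputs.
The next statement makes that sense explicit.
Neither proof gives exact equality of real functions.

\begin{thm}\label{thm:direct}
Under uniform crossover, the direct encoding of sigmoid NNs is expressive in the following sense.
Fix a compact set $K$ of inputs and a tolerance $\theta>0$.
There are parents within $\theta$ of $y_0$ and $y_{m+1}$ on $K$, and disjoint events $B_1,\dots,B_m$ with $\Pr[B_i]>(1-\epsilon)p_i$, such that on $B_i$ the child is within $\theta$ of $y_i$ on $K$.
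\end{thm}
\begin{pfs}
Add the networks $y_0,\dots,y_{m+1}$ together, and let the network of Theorem~\ref{thm:nnc} silence all but one.
\end{pfs}

\section{Discussion and Future Work}

\emph{What Is Simpler.}
Lemma~\ref{lem:cut} replaces three separate allocations of probability, along with the adjustments that give the parents their phenotypes.
The GP proofs were already short, so the larger saving is in the networks.
With approximate gates, errors must be followed through the threshold, switch, and output layers, and under mutation the children that land near a threshold must be accounted for.
Lemma~\ref{lem:decode} is exact, so these steps disappear, together with one hidden layer and all three large constants.
Theorem~\ref{thm:direct} no longer needs the universal approximation theorem.

\vspace{3pt}\emph{Other Operators.}
An extension to one-point crossover was anticipated in \cite{mqm}.
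For NNs it now takes a few lines.
List the parameters layer by layer, and let all those of layers 1 and 2 equal $1$ in Parent 1 and $2$ in Parent 2.
On positive values, $s$ is strictly increasing in each of them.
Different cuts inside this stretch therefore give different readings, all between those of the parents.
For a suitable $L=O(mn/\epsilon)$, a uniform cut falls there with probability at least $1-\delta$, and the reading is then spread.
Lemma~\ref{lem:cut} and \eqref{eq:net} give expressivity with complexity $O(mn/\epsilon)$.

\vspace{3pt}\emph{Precision and Size.}
Once $m$, $n$, and $\epsilon$ are fixed, the networks of Theorems~\ref{thm:nnc} and~\ref{thm:nnm} depend on $\mu$ and the parent phenotypes only through their output weights.
As in \cite{mqm}, a real weight counts as one symbol.
The sum in Lemma~\ref{lem:decode} involves heavy cancellation, so saturated gates may be preferable at low precision.
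Whether the bound $O(mn/\epsilon)$ for mutation is optimal is not settled here.

\section{Conclusion}

Simple genetic operators are universal for two reasons.
They can generate a reading that has no likely value, and programs and networks can turn intervals of readings into arbitrary phenotypes.
Quantiles choose the intervals, and partial fractions let a network decode them exactly.

\appendix

\section{Proofs for Section~\ref{sec:main}}
\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:cut}]
Put $q_i=\sum_{j=0}^{i}\big((1-\delta)p_j+2\eta\big)$, so that
$0=q_{-1}<q_0<\dots<q_{m+1}=1$.
For $0\le i\le m$, let $t_i$ be the least $t$ with $\Pr[R\le t]\ge q_i$; it is an integer if $R$ is integer-valued.
Let $t_{-1}=-\infty$ and $t_{m+1}=\infty$.
For every $i$,
\[
\Pr[R<t_i]\le q_i\le\Pr[R\le t_i],
\]
and the outer terms differ by less than $\eta$, because $R$ is spread.
Hence
\[
\Pr[R<t_i]-\Pr[R\le t_{i-1}]>q_i-q_{i-1}-2\eta=(1-\delta)p_i\ge0 .
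\]
The left side is positive, so $t_{i-1}<t_i$, and it equals $\Pr[R\in I_i]$.
In particular, $R$ takes values below $t_0$ and above $t_m$.
This proves (a).

In (b), $\nu(y_i)\ge(1-\delta)^2p_i\ge(1-2\delta)p_i$ for $1\le i\le m$.
Summing over $y_i\in A$ gives $\nu(A)\ge\mu(A)-2\delta$.
The same bound for $Y\setminus A$ gives $\nu(A)\le\mu(A)+2\delta$, and $2\delta<\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gpc}]
Use Figure~\ref{fig:gp}(a), with $\mathbf a$ of length $\ell$.
The parents differ only in $\mathbf a$, so the child is the same program with $\mathbf a$ uniform on $\{0,\dots,2^\ell-1\}$.
This reading is spread.
By Lemma~\ref{lem:cut}(a), its integer thresholds satisfy $0<t_0$ and $t_m<2^\ell-1$.
So they fit in $\ell$ bits, and the parents return $y_0$ and $y_{m+1}$.
The child returns $y_i$ when $\mathbf a\in I_i$, and Lemma~\ref{lem:cut}(b) applies.
The size is $O(m(n+\ell))=O(mn+m\log\frac1\epsilon)$.
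\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gpm}]
Apart from the bits of the $\mathbf a_i$, Figure~\ref{fig:gp}(b) has $C=O(mn)$ locations.
Let $L=\lceil C/\delta+1/\eta\rceil=O(mn/\epsilon)$.
A uniform position in a string of $L$ zeros is a spread reading.
Take its thresholds, and put position $j$ into $\mathbf a_i$ when $t_{i-1}\le j<t_i$.
By Lemma~\ref{lem:cut}(a), no $\mathbf a_i$ is empty.

All parities in the parent are even, so it returns $y_0$.
The mutation hits the string with probability at least $L/(L+C)\ge1-\delta$, and its position is then uniform.
A position in $I_i$ makes only $\mathbf a_i$ odd, so the child returns $y_i$, and Lemma~\ref{lem:cut}(b) applies.
The size is $L+C$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Treat each of the $n$ bits separately.
Let $P(u)=\pm\prod_\tau(u-e^\tau)$, where $\tau$ ranges over the cut points at which the bit changes, and the sign is $+$ exactly when the bit is $1$ on the rightmost interval.
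Then $P(e^s)$ is positive where the bit is $1$, and negative where it is $0$.
Since $\deg P<r$, partial fractions give real $c_1,\dots,c_r$ with
\[
\frac{P(u)}{(u+1)\cdots(u+r)}=\sum_{k=1}^r c_k\,\frac{k}{u+k}.
\]
At $u=e^s$, the left side has the sign of $P(e^s)$, and the right side is $\sum_k c_k\,\sigma(\ln k-s)$.
Applying $\sigma$ and rounding yields the bit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nnc}]
Take $L=\ell$, and let Parent 2 differ from Parent 1 only in having $w_j=1+2^{j-1}$.
The child has $s=\sigma((\ell+a)/2)$, with $a$ uniform on $\{0,\dots,2^\ell-1\}$.
Its reading $s-s_0$ is strictly increasing in $a$, so it is spread.
Choose the shared output weights to satisfy \eqref{eq:net}.
Parent 2 has the largest reading, so its phenotype is $y_{m+1}$ by Lemma~\ref{lem:cut}(a), and Lemma~\ref{lem:cut}(b) applies to the child.
The size is $O(\ell+mn)=O(mn+\log\frac1\epsilon)$.
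\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nnm}]
Layers 3 and 4 have $C=O(mn)$ weights and biases.
Use Parent 1 with $L=\lceil C/\delta\rceil$, so that its size is $O(mn/\epsilon)$.
With probability at least $L/(L+C)\ge1-\delta$, the mutation falls in layer 1 or 2; condition on this event.
If the noise is $Z$, the input to the bottleneck becomes
\[
\frac{L-1}{2}+\sigma(Z),\qquad\frac{L+Z}{2},\qquad\text{or}\qquad\frac L2+Z,
\]
according to whether the mutation hits layer 1, some $w_j$, or the bias of the bottleneck.
Each expression is strictly increasing in $Z$.
So, at each location, any value of $|s-s_0|$ arises from at most two values of $Z$, and has probability zero.
The reading is thus spread, and its distribution does not depend on the output weights.
Choose them to satisfy \eqref{eq:net}, and apply Lemma~\ref{lem:cut}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ufa}]
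Choose $\omega\in\Omega$ to realize the map from $\mathbf a$ to the returned vector in the proof of Theorem~\ref{thm:gpc}.
Let both parents have this $\omega$, with $\mathbf a$ all zeros in one and all ones in the other.
Their phenotypes, and the distribution of their child's phenotype, are the same as in that proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
For $0\le j\le m+1$, write $y_j(x)=\sum_k\mathbf v_{jk}\,\sigma(z_{jk}(x))$, where the $z_{jk}$ are the inputs to the last hidden layer of a network for $y_j$.
An output bias $\mathbf b$ is included as the term $2\mathbf b\,\sigma(0)$.

Build the parents of Theorem~\ref{thm:nnc} with $m+2$ outputs, labeling $I_i$ with the binary vector whose only zero is in position $i$.
Their input weights are zero, so they can take $x$ as input without any change in behavior.
Let $o_0,\dots,o_{m+1}$ be their outputs before the final sigmoid.
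When the reading is in $I_i$, the proof of Lemma~\ref{lem:decode} gives $o_i<0$, and $o_j>0$ for $j\ne i$.
Extend both parents by the same units, so that they compute
\[
x\mapsto\sum_j\sum_k\mathbf v_{jk}\,\sigma\big(z_{jk}(x)-c\,\sigma(c\,o_j)\big).
\]
As $c\to\infty$, the term $c\,\sigma(c\,o)$ tends to $0$ if $o<0$, and to $\infty$ if $o>0$.
The $z_{jk}$ are bounded on $K$, so a network with its reading in $I_i$ tends to $y_i$ uniformly on $K$.
There are finitely many possible children, the parents among them, so one $c$ achieves tolerance $\theta$ in all these cases.
Let $B_i$ be the event that the reading is in $I_i$, and apply Lemma~\ref{lem:cut}(a).

Some connections in this network may skip layers.
If that is not allowed, carry a value $z$ across each skipped layer with a unit $\sigma(\kappa z)$ shared by both parents.
The next layer recovers it as $(4\sigma(\kappa z)-2)/\kappa$, which tends to $z$ uniformly on bounded sets as $\kappa\to0$.
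\end{proof}

\end{document}
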